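\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\newenvironment{remark}{\noindent{\bf Remark}}{\vspace{2ex}}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}

\begin{document}
\title{Almost Everywhere Convergence of the Aveiro Method for the Laplace Transform and of M\"untz--Legendre Series:\\ A Sharp $\log\log$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Applied to the Laplace transform, the Aveiro Method approximates $F\in L^2(0,\infty)$ by its orthogonal projection onto the exponentials attached to the first $n$ nodes. On a uniqueness set the approximants converge in norm. We study their convergence almost everywhere, for uniqueness sets of positive nodes that are listed in nondecreasing order and have finite upper density. If $[x,2x)$ contains at least $c\log\log x$ nodes for all large $x$, then the approximants of every $F$ converge almost everywhere. No function that is $o(\log\log x)$ can replace this bound. Without any such lower bound, $\log\log n$ is a Weyl multiplier, and it is the best one for this class of nodes. In particular, Carleson's theorem holds for the M\"untz--Legendre system with prime exponents, and it fails for a certain complete M\"untz--Legendre system with integer exponents.
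\end{abstract}

\section{Introduction}
We begin by recalling the setting (see \cite{CFRST,MQ}). A map ${\bf h}$ from a set $E$ into a Hilbert space $\mathcal H$ defines a transform $f(p)=\langle F,{\bf h}(p)\rangle$ of the elements $F\in\mathcal H$, and these transforms make up a reproducing kernel Hilbert space. The Aveiro Method approximates $F$ from finitely many values of $f$. In this paper $\mathcal H=L^2(0,\infty)$ and
\[
f(p)=\int_0^\infty F(t)e^{-pt}\,dt,\qquad {\rm Re}\,p>0,
\]
so that the image is the Hardy space of the half-plane, with kernel $1/(p+\overline q)$.

Let $\Lambda=(\lambda_n)_{n\ge1}$ be a sequence of positive nodes. Repeated nodes are treated by means of the complete dictionary of Mai and Qian \cite{MQ}: if $\lambda_k$ has occurred $\ell_k$ times before, put ${\bf h}_k(t)=(-t)^{\ell_k}e^{-\lambda_kt}$. With $A_n$ the Gram matrix of ${\bf h}_1,\dots,{\bf h}_n$, the Aveiro approximant is
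\begin{equation}\label{aveiro}
P_nF=F^*_{A_n}=\sum_{k,l=1}^n f^{(\ell_k)}(\lambda_k)\,(A_n^{-1})_{k,l}\,{\bf h}_l .
\end{equation}
The following facts are known (see \cite{BEZ,CFRST,MQ}).

\begin{prop}\label{known}
$P_n$ is the orthogonal projection onto ${\rm span}\{{\bf h}_1,\dots,{\bf h}_n\}$. One has $P_nF=\sum_{k\le n}c_k\beta_k$ with $c_k=\langle F,\beta_k\rangle$, where $(\beta_k)$ is the orthonormal system whose Laplace transforms are the Takenaka--Malmquist functions
\[
E_k(z)=\frac{\sqrt{2\lambda_k}}{\lambda_k+z}B_{k-1}(z),\qquad B_n(z)=\prod_{k\le n}\frac{\lambda_k-z}{\lambda_k+z}.
\]
If $\Lambda$ is a uniqueness set, that is, if $\sum\lambda_n/(1+\lambda_n^2)=\infty$, then $P_nF\to F$ in norm.
\end{prop}

Mai and Qian point out that, for a prescribed uniqueness set, the theory stops at this norm convergence, and they turn to an adaptive choice of nodes. We return to prescribed nodes. The transforms of the $P_nF$ converge at every point of the half-plane. The unknown of the inversion problem, however, is $F$, and norm convergence does not tell whether (\ref{aveiro}) recovers its values. We ask whether $P_nF(t)\to F(t)$ for almost every $t$. Throughout the convergence results we assume
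\begin{equation}\label{H}
\lambda_1\le\lambda_2\le\cdots,\qquad \lambda_n\ge\delta n\ \text{ for some }\delta>0,\qquad \sum_n\frac1{\lambda_n}=\infty .
\end{equation}
After the substitution $x=e^{-t}$ this covers all complete M\"untz--Legendre systems with increasing integer exponents.

We prove in Theorem \ref{main} that, under (\ref{H}), the condition
\begin{equation}\label{D}
\liminf_{x\to\infty}\frac{\#\{n:\ x\le\lambda_n<2x\}}{\log\log x}>0
\end{equation}
implies $P_nF\to F$ a.e.\ for every $F\in L^2(0,\infty)$. No regularity of the nodes is needed. Under (\ref{H}) alone, $P_nF=o(\sqrt{\log\log n})$ a.e., and $P_nF\to F$ a.e.\ whenever $\sum_{n\ge3}|c_n|^2\log\log n<\infty$. Theorem \ref{div} shows that, for the class (\ref{H}), the iterated logarithm cannot be replaced by a function of smaller order in any of these three statements.

For nodes in arithmetic progression the $\beta_k$ are transformed Jacobi polynomials. Convergence a.e.\ then follows from Carleson's theorem \cite{C} by the work of Gilbert \cite{G} and Pollard \cite{P}. For general nodes we know of no earlier criterion beyond the Menshov--Rademacher condition $\sum|c_n|^2\log^2n<\infty$, which applies to every orthonormal system. Stef\'ansson \cite{St} studied the individual functions $\beta_k$ through oscillatory integrals, for regularly growing exponents. Mnatsakanyan \cite{M} proved, under conditions on the location of the nodes, that Takenaka--Malmquist series converge a.e.\ on the boundary. That result concerns $f$ rather than $F$. We share with it the use of a Carleson theorem for nonlinear phases, which we take from Becker, van Doorn, Jamneshan, Srivastava and Thiele \cite{BDJST}.

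The threshold arises as follows. Besides a singular integral of Carleson type, $P_nF(t)$ contains a moving average of the coefficients $c_k$. This term is significant at those frequencies that are surrounded by few nodes. Averages coming from different frequencies are shifted against each other, and many distinct shifts produce divergence. But distinct shifts require the frequencies to grow doubly exponentially. We count them with the covering argument of Nagel and Stein \cite{NS} (see also \cite{BJR}).

In \S2 we collect estimates for the phase of $B_n$. In \S3 we prove convergence, and in \S4 we construct the divergent expansions. In \S5 we apply the results to M\"untz--Legendre series.

\section{The Phase of the Blaschke Product}
Functions on $(0,\infty)$ are extended by zero, $\|\cdot\|$ is the norm of $L^2(\R)$, and $\mathcal M$ is the Hardy--Littlewood maximal operator. We write $\widehat G(\eta)=\int G(t)e^{-it\eta}dt$, and $\varphi(D)$ is the Fourier multiplier with symbol $\varphi$. Fix a smooth even function $0\le\chi\le1$, equal to $1$ for $1/2\le|\eta|\le4$ and supported in $1/4\le|\eta|\le8$. Put $\chi_0=(1-\chi)\1_{[-1,1]}$.

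In this section the nodes are arbitrary positive numbers, and the constants do not depend on them. Write $b_n(\eta)=B_n(i\eta)=e^{-i\phi_n(\eta)}$, where $\phi_n(\eta)=\sum_{k\le n}2\arctan(\eta/\lambda_k)$. For $\xi>0$ set
\[
\tau_n(\xi)=\phi_n'(\xi)=\sum_{k\le n}\frac{2\lambda_k}{\lambda_k^2+\xi^2},\qquad
N_n(\xi)=-\xi^2\tau_n'(\xi)=\sum_{k\le n}\frac{4\lambda_k\xi^3}{(\lambda_k^2+\xi^2)^2},
\]
and $M_n=1+N_n$, $T_n=\sum_{k\le n}2/\lambda_k$. Term by term we see that
\begin{equation}\label{symbol}
\xi N_n(\xi)\ \text{increases},\quad \xi^{-3}N_n(\xi)\ \text{decreases},\quad
|\phi_n^{(k)}(\xi)|\le C_kN_n(\xi)\xi^{-k}\ \ (k\ge2).
\end{equation}
The last bound is Cauchy's estimate for $\phi_n''$ on the disc $|\zeta-\xi|\le\xi/2$. For $t>0$ let $\xi_n(t)$ be the unique positive solution of
\[
\tau_n(\xi)+1/\xi=t .
\]

\begin{lem}\label{vdc}
Let $\varphi\in C^2$ be supported in a compact set $\Sigma\subset\R\setminus\{0\}$. For $\rho>0$ put $M=M_n(\rho)$ and $w=M/\rho$. Then, for $t\in\R$,
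\[
\Big|\int e^{it\eta}b_n(\eta)\varphi(\eta/\rho)\,d\eta\Big|\le C_\Sigma\|\varphi\|_{C^2}\,\rho M^{-1/2}\Big(1+\frac{|t-\tau_n(\rho)|}{w}\Big)^{-2}.
\]
\end{lem}
\begin{proof}
By scaling and symmetry we may take $\rho=1$ and $\Sigma$ an interval in $(0,\infty)$. By (\ref{symbol}), on $\Sigma$ we have $|\phi_n''|\asymp N_n(1)$ and $|\tau_n-\tau_n(1)|\le C_0M$. If $|t-\tau_n(1)|\le2C_0M$, use van der Corput's lemma \cite[Ch.~VIII]{S} when $M\ge2$, and the trivial bound when $M<2$. Otherwise two integrations by parts give the bound $C|t-\tau_n(1)|^{-2}$.
\end{proof}

For $r>0$ let $\Gamma_r$ be the path, oriented upwards, formed by the half-line $z=ir+(2i-1)v$, $v\ge-r/2$, and its reflection in the real axis. It meets the imaginary axis only at $\pm ir$. Let $\Gamma_r^{\pm}$ be its part in $\pm{\rm Re}\,z\ge0$.

\begin{lem}\label{contour}
Let $t>0$ and $\xi=\xi_n(t)$. If $\gamma=\Gamma_r^+$ with $\xi/64\le r\le\xi$, or $\gamma=\Gamma_r^-$ with $\xi\le r\le64\xi$, then
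\[
\int_\gamma|e^{tz}B_n(z)|\,(1+|z|/\xi)^2\,|dz|\le C\xi M_n(\xi)^{-1/2}.
\]
\end{lem}
\begin{proof}
Let $z=ir+(2i-1)v$. Then
\[
\log|B_n(z)|=\sum_{k\le n}{\rm artanh}\,\frac{2\lambda_kv}{\lambda_k^2+|z|^2}.
\]
If $v\le0$, then $|z|\le r+v$, and the sum is at most $v\tau_n(r+v)$. If $v>0$, the inequality ${\rm artanh}\,y\le y/\sqrt{1-y^2}$ bounds the $k$-th term by $2\lambda_kv/|\lambda_k^2-z^2|$. Since $-{\rm Re}\,z^2\ge(r+v)^2$, the sum is again at most $v\tau_n(r+v)$. On $\gamma$ we have $v(\tau_n(r)-\tau_n(\xi))\le0$. Hence, with $u=v/r$,
\[
\log|e^{tz}B_n(z)|\le v\big(\tau_n(r+v)-\tau_n(r)\big)-v/\xi\le-cN_n(\xi)\min(u^2,|u|)-ur/\xi .
\]
Integrate over $u\ge-1/2$. The reflected half gives the same amount.
\end{proof}

We need the main theorem of \cite{BDJST} in the case of the real line and the Hilbert kernel. For a family $\Theta$ of real functions put
\[
\mathcal C_\Theta G(t)=\sup_{\vartheta\in\Theta}\ \sup_{0<R_1<R_2}\Big|\int_{R_1<|t-s|<R_2}e^{i\vartheta(s)}G(s)\frac{ds}{t-s}\Big| .
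\]

\begin{prop}[\cite{BDJST}]\label{carleson}
Let $A\ge4$ be an integer and $\Theta$ a finite family of continuous real functions on $\R$ vanishing at $0$. Suppose that to each bounded open interval $I$ there corresponds a metric $d_I$ on $\Theta$ such that:
\begin{itemize}
\item[{\rm (I)}] the oscillation of $\vartheta_1-\vartheta_2$ on $I$ is at most $d_I(\vartheta_1,\vartheta_2)$;
\item[{\rm (II)}] $d_I\le d_{I'}$ if $I\subset I'$; $2d_I\le d_{I'}$ if $I\subset I'$ and $|I'|=2^A|I|$; and $d_{I'}\le2^Ad_I$ if $|I'|=2|I|$ and $I'$ contains the centre of $I$;
\item[{\rm (III)}] each $d_I$-ball is covered by $2^A$ balls of half its radius;
\item[{\rm (IV)}] for each Lipschitz function $\varphi$ supported in $I$,
\[
\Big|\int e^{i(\vartheta_1-\vartheta_2)}\varphi\Big|\le2^A|I|\big(\|\varphi\|_\infty+\tfrac12|I|\,\|\varphi'\|_\infty\big)\big(1+d_I(\vartheta_1,\vartheta_2)\big)^{-1/A}.
\]
\end{itemize}
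Then $\mathcal C_\Theta$ is of restricted weak type $(q,q)$ for $1<q\le2$, with a constant depending only on $A$ and $q$.
\end{prop}

\begin{lem}\label{family}
Let $\Theta=\{\Phi_p\}$ be a finite family of real $C^1$ functions indexed by real numbers $p$. Suppose that for $p<q$ the function $(\Phi_q'-\Phi_p')/(q-p)$ takes its values in $[1/C_1,C_1]$ and has total variation at most $C_1$. Then $\|\mathcal C_\Theta G\|\le C\|G\|$, where $C$ depends only on $C_1$.
\end{lem}
\begin{proof}
We may assume $\Phi_p(0)=0$. Take $d_I(\Phi_p,\Phi_q)=C_1|I||p-q|$. For large $A$, conditions (I)--(III) are immediate and (IV) follows from one integration by parts. By interpolation $\mathcal C_\Theta$ is bounded on $L^{3/2}$. The modulations do not involve $t$, so the usual estimate for the truncated Hilbert kernel bounds the oscillation of $\mathcal C_\Theta(G\1_{\R\setminus3I})$ on $I$ by $C\inf_I\mathcal MG$. Thus the sharp function of $\mathcal C_\Theta G$ is at most $C(\mathcal M|G|^{3/2})^{2/3}$. The Fefferman--Stein inequality \cite[Ch.~IV]{S} gives the result for $G\in L^{3/2}\cap L^2$, and hence for all $G\in L^2$.
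\end{proof}

\section{Almost Everywhere Convergence of the Aveiro Method}
Assume (\ref{H}). Fix $0<a<1$ and put $I_a=[a,1/a]$. Constants may now depend on $\Lambda$ and $a$. The series $N_\infty$ converges, and we set
\[
\mu_j=1+N_\infty(2^j),\qquad w_j=2^{-j}\mu_j,\qquad \theta_j=\int_0^{2^j}N_\infty(u)\frac{du}{u^2},
\]
\[
\mathcal N_j(t)=\{n\ge1:\ 2^j\le\xi_n(t)<2^{j+1}\},\qquad t\in I_a .
\]
Since $\tau_n(\xi)\to\infty$ for each $\xi$, we have $\xi_n(t)\to\infty$ uniformly on $I_a$. After discarding finitely many $n$ we may therefore restrict attention to $j\ge j_0$, where $2^{-j_0}\le a/2$. We always write $\rho=2^j$.

\begin{lem}\label{geom}
If $t\in I_a$ and $n\in\mathcal N_j(t)$, then $\tau_n(\rho)\ge a/2$, $n\ge a\rho/2$, and
\[
M_n(\rho)\asymp\mu_j,\qquad |t-\tau_n(\rho)|\le Cw_j,\qquad |T_n-t-\theta_j|\le Cw_j .
\]
\end{lem}
\begin{proof}
We have $\tau_n(\rho)\ge t-1/\rho\ge a/2$, and each term of $\tau_n(\rho)$ is at most $1/\rho$. So $n\ge a\rho/2$ and $\lambda_n\ge c\rho$. Since the nodes are ordered,
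\[
N_n(\rho)\ge\frac{2\rho^3}{\lambda_n^2+\rho^2}\tau_n(\rho)\ge\frac{c\rho^3}{\lambda_n^2},\qquad
\sum_{k>n}\lambda_k^{-3}\le\sum_{k\ge1}\max(\lambda_n,\delta k)^{-3}\le\frac C{\lambda_n^2}.
\]
Hence $N_\infty(\rho)\le CN_n(\rho)$. The bound for $t-\tau_n(\rho)$ follows from (\ref{symbol}). Finally
\[
0\le\theta_j-(T_n-\tau_n(\rho))=\sum_{k>n}\frac{2\rho^2}{\lambda_k(\lambda_k^2+\rho^2)}\le\frac{C\rho^2}{\lambda_n^2}\le Cw_j .
\]
\end{proof}

The operator $Q_n=b_n(D)\1_{(-\infty,0)}\overline{b_n}(D)$ is the orthogonal projection of $L^2(\R)$ onto $L^2(-\infty,0)\oplus{\rm span}\{\beta_1,\dots,\beta_n\}$. Thus $P_nF=Q_nF$. We first treat the frequencies of $F$ near $\pm\xi_n(t)$. Put $F_j=\chi(D/2^j)F$.

\begin{lem}\label{middle}
$\displaystyle\int_{I_a}\sup_{n\in\mathcal N_j(t)}|Q_nF_j(t)|^2dt\le C\|F_j\|^2$.
\end{lem}
\begin{proof}
Multiply the variable $t$ by $\rho$ and divide the nodes by $\rho$. We may then take $\rho=1$. With $w=\mu_j$, for the pairs $(n,t)$ in question we have $M_n(1)\asymp w$ and $|t-\tau_n(1)|\le Cw$. Call a kernel \emph{negligible} if it is bounded by
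\[
C(1+|s-t|)^{-2}+Cw^{-1}(1+|s-t|/w)^{-2}.
\]
Such a kernel contributes at most $C\mathcal MF_j(t)$.

Let $\chi_1,\chi_2$ be smooth even functions. On the positive axis, let $\chi_1=1$ on $[1/4,8]$ with support in $[1/8,16]$, and let $\chi_2=1$ on $[1/16,32]$ with support in $[1/32,64]$, monotone on the two remaining intervals. Then $Q_nF_j=Q_n\chi_1(D)F_j$, and $Q_n\chi_1(D)$ has the kernel
\[
\frac i{4\pi^2}\int\overline{e^{is\eta}b_n(\eta)}\,\chi_1(\eta)\int\frac{e^{it\zeta}b_n(\zeta)}{\zeta-\eta+i0}\,d\zeta\,d\eta .
\]
Split the inner integral by
\[
1=\chi_2(\zeta)\1_{\zeta\eta>0}+\chi_2(\zeta)\1_{\zeta\eta<0}+(1-\chi_2(\zeta)).
\]
On the support of $\chi_1$, the second and third parts are $O(w^{-1/2})$, together with two derivatives in $\eta$. For the second part this is Lemma \ref{vdc}. For the third, $1-\chi_2$ is an average of the functions $\1_{|\zeta|<r}$, $1/32\le r\le1/16$, plus an average of the functions $\1_{|\zeta|>r}$, $32\le r\le64$. We move the path of $z=i\zeta$ to $\Gamma_r^+$ in the first case and, by Jordan's lemma, to $\Gamma_r^-$ in the second. No pole is crossed, and Lemma \ref{contour} applies. Lemma \ref{vdc} in the variable $\eta$ now shows that these two parts are negligible.

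The first part is $S(t,s)+\overline{S(t,s)}$, where
\[
S(t,s)=\int_0^\infty u_2(t+r)\overline{u_1(s+r)}\,dr,\qquad
u_k(s)=\frac1{2\pi}\int_0^\infty e^{is\eta}b_n(\eta)\chi_k(\eta)\,d\eta .
\]
Let $w_0$ be a large constant. If $w\le w_0$, then $S$ is negligible by Lemma \ref{vdc}. Suppose $w>w_0$, so that $N_n(1)\asymp w$. Extend $\phi_n$ from $[1/64,128]$ to a function $\phi$ on $\R$ with $-\phi''\asymp w$, with $|\phi^{(k)}|\le C_kw$ for $k\ge2$, and with $\phi''=-w$ outside $[0,256]$. Let $\omega_n$ be the inverse function of $\phi'$, and put $\Phi_n(s)=s\omega_n(s)-\phi(\omega_n(s))$. Then
\[
\Phi_n'=\omega_n,\quad-\omega_n'\asymp w^{-1},\quad|\omega_n^{(k)}|\le C_kw^{-k}\ \ (k\ge1),\quad 1+|\omega_n(s)|\asymp1+|s-t|/w .
\]
For $\omega=\omega_n(s)$ we have $s\eta-\phi(\eta)=\Phi_n(s)+wx^2$, where
\[
x=(\eta-\omega)\Big(-\frac1w\int_0^1(1-v)\phi''(\omega+v(\eta-\omega))\,dv\Big)^{1/2}.
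\]
Here $\partial_\eta x\asymp1$. Since $\phi'''$ is supported in $[0,256]$, all derivatives of $x$ of positive order in $(\omega,\eta)$ are bounded. Hence $u_k(s)=e^{i\Phi_n(s)}\int e^{iwx^2}q_k(\omega,x)dx$, where $q_k$ is bounded with all its derivatives. For each $\omega$ it is supported in an $x$-interval of bounded length, on which $|x|\asymp|\omega|$ when $|\omega|$ is large. Van der Corput's lemma and integration by parts give
\[
u_k=w^{-1/2}e^{i\Phi_n}\alpha_k,\qquad|\alpha_k^{(l)}(s)|\le Cw^{-l}(1+|s-t|/w)^{-2}\quad(l\le2).
\]
In particular $|S|\le C$. The phase $\Psi(r)=\Phi_n(t+r)-\Phi_n(s+r)$ satisfies $|\Psi'|\asymp|t-s|/w$ and $|\Psi^{(k)}|\le C_k|t-s|w^{-k}$ for $k\ge1$. Two integrations by parts yield
\[
S(t,s)=\frac{i\,e^{i\Psi(0)}\alpha_2(t)\overline{\alpha_1(s)}}{w(\omega_n(t)-\omega_n(s))}+O(|t-s|^{-2}).
\]
Fix a small $\varepsilon>0$. The main term is negligible for $|t-s|\ge\varepsilon w$. For $|t-s|<\varepsilon w$ it equals $\gamma e^{-i\Phi_n(s)}/(t-s)+O(1/w)$, where $\gamma=\gamma(n,t)$ is bounded. Therefore
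\begin{equation}\label{sing}
|Q_nF_j(t)|\le C\mathcal MF_j(t)+C\sum_\pm\Big|\int_{1<|t-s|<\varepsilon w}e^{\pm i\Phi_n(s)}F_j(s)\frac{ds}{t-s}\Big| .
\end{equation}

Partition $\R$ into intervals $I$ of length $\varepsilon w$. Fix $I$, and consider the finitely many $n$ that occur for some $t\in I$. For $s\in3I$ we have $|\omega_n(s)-\xi_n(t)|\le C(\varepsilon+1/w)\le1/2$. So $\omega_n(s)\in[1/2,3]$ and $\tau_n(\omega_n(s))=s$. Put $p_n=\tau_n(1)/w$. For $n<k$, comparison term by term gives on $[1/2,3]$
\[
\tau_k-\tau_n\asymp w(p_k-p_n),\qquad|\tau_k'-\tau_n'|\le Cw(p_k-p_n).
\]
From $\tau_n(\omega_n)-\tau_n(\omega_k)=(\tau_k-\tau_n)(\omega_k)$ and $\omega_n'=1/\tau_n'(\omega_n)$ we get on $3I$
\[
\omega_k-\omega_n\asymp p_k-p_n,\qquad|\omega_k'-\omega_n'|\le C(p_k-p_n)/w .
\]
Thus the functions $\Phi_n|_{3I}$, continued along their tangents, satisfy the hypothesis of Lemma \ref{family}. Apply that lemma to $F_j\1_{3I}$ and to its conjugate, and sum over $I$. With (\ref{sing}) this proves the assertion.
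\end{proof}

The remaining frequencies require a form of Bessel's inequality.

\begin{lem}\label{bessel}
Let $G,G'\in L^2(\R)$ and $X_n=\frac1{2\pi}\int\overline{b_n}\,\widehat G$. Then
\[
\int_{I_a}\sup_{n\in\mathcal N_j(t)}|X_n|^2dt\le C\mu_j\big(\|G\|^2+\rho^{-2}\|G'\|^2\big).
\]
\end{lem}
\begin{proof}
Put $y_n=\langle G,\beta_n\rangle$, $z_n=\langle G',\beta_n\rangle$ and $d_n=2\lambda_n/(\lambda_n^2+\rho^2)\le1/\rho$. The formula for $E_n$ gives
\[
X_n=\frac{\lambda_ny_n+z_n}{\sqrt{2\lambda_n}},\qquad X_{n-1}=\frac{\lambda_ny_n-z_n}{\sqrt{2\lambda_n}}.
\]
Hence $d_n|X_n|^2\le|y_n|^2+\rho^{-2}|z_n|^2$ and $|X_n|^2-|X_{n-1}|^2=2\,{\rm Re}(y_n\overline{z_n})$. For $k\ge0$ let $Z_k=\{n:\ 2k<\rho\tau_n(\rho)\le2k+2\}$. Then $\sum_{Z_k}d_n\ge1/\rho$, and so
\[
\max_{Z_k}|X_n|^2\le\rho\sum_{Z_k}d_n|X_n|^2+2\sum_{Z_k}|y_nz_n|\le2\rho\sum_{Z_k}\big(|y_n|^2+\rho^{-2}|z_n|^2\big).
\]
By Lemma \ref{geom}, the set of $t$ for which $\mathcal N_j(t)$ meets $Z_k$ has measure at most $C\mu_j/\rho$. Sum over $k$ and use Bessel's inequality.
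\end{proof}

We record the coefficients of $F$ in the step function
\[
g=\sum_k|c_k|\sqrt{\lambda_k/2}\ \1_{(T_{k-1},T_k]},\qquad\|g\|=\|F\|,
\]
and we introduce the moving averages
\[
\mathcal A_jv(t)=\sup_{r\ge w_j}\frac1{2r}\int_{-r}^r|v(t+\theta_j+u)|\,du,\qquad\mathcal B_jv=\mathcal A_j\big(\chi_0(w_jD)v\big).
\]
Both are sublinear, and $\mathcal B_jv(t)\le C\mathcal A_jv(t)\le C\mathcal Mv(t+\theta_j)$. Also $\mathcal B_jv=0$ if $\widehat v$ vanishes on $[-2^j,2^j]$.

\begin{lem}\label{reduce}
There is a function $U$ with $\|U\|_{L^2(I_a)}\le C\|F\|$ such that
\[
|P_nF(t)|\le U(t)+C\mu_j^{-1/2}\mathcal B_jg(t)\qquad(t\in I_a,\ j\ge j_0,\ n\in\mathcal N_j(t)).
\]
\end{lem}
\begin{proof}
Since $\sum_j\|F_j\|^2\le C\|F\|^2$, Lemma \ref{middle} allows us to absorb $Q_nF_j$ in $U$. Let $\xi=\xi_n(t)$ and $G=F-F_j$. The Laplace transform of $\1_{(0,\infty)}\overline{b_n}(D)G$ is the Cauchy integral
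\[
V(z)=\frac1{2\pi}\int\frac{\overline{b_n(\eta)}\,\widehat G(\eta)}{z-i\eta}\,d\eta .
\]
So $G-Q_nG$ is the inverse Laplace transform of $B_nV$. Move the line of inversion to $\Gamma_\xi$, under the integral in $\eta$. The pole $z=i\eta$ is crossed exactly when $|\eta|>\xi$, and we obtain
\begin{equation}\label{formula}
Q_nG(t)=\chi_0(D/\rho)F(t)-\frac1{2\pi i}\int_{\Gamma_\xi}e^{tz}B_n(z)V(z)\,dz .
\end{equation}
(One argues first with $\widehat F$ replaced by a function in $C_c^\infty$, and then by continuity in $L^2$.) The first term is at most $C\mathcal MF(t)$.

For a small absolute $\varepsilon>0$, let $\Omega$ be the union of the discs of centre $\zeta$ and radius $\varepsilon|\zeta|$, where $\zeta\in\bigcup_{1\le r\le2}\Gamma_r$. If $\zeta\in\Omega$ and $\chi(y)\ne1$, then $|\zeta|\ge c$ and $|\zeta-iy|\ge c(|\zeta|+|y|)$. Hence
\[
\frac{1-\chi(y)}{\zeta-iy}=\frac{\zeta^{-1}+1}{2(1-iy)}+\frac{\zeta^{-1}-1}{2(1+iy)}+e_\zeta(y),\qquad|e_\zeta(y)|\le C|\zeta|\min(|y|,y^{-2}).
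\]
Consequently $\rho|V(\rho\zeta)|\le C|Y_n^+|+C|Y_n^-|+|X_n(\zeta)|$, where
\[
Y_n^\pm=\frac1{2\pi}\int\overline{b_n}\,\widehat F\,\frac{\rho\,d\eta}{\rho\mp i\eta},\qquad X_n(\zeta)=\frac1{2\pi}\int\overline{b_n}\,\widehat F\,e_\zeta(\eta/\rho)\,d\eta .
\]
Put $X_{n,j}^*=(\int_\Omega|X_n(\zeta)|^2|\zeta|^{-6})^{1/2}$, the integral being with respect to area. As $X_n$ is holomorphic in $\Omega$, we have $|X_n(\zeta)|\le C|\zeta|^2X_{n,j}^*$ on $\Gamma_{\xi/\rho}$. By Lemma \ref{contour}, the integral in (\ref{formula}) is at most
\[
C\mu_j^{-1/2}\big(|Y_n^+|+|Y_n^-|+X_{n,j}^*\big).
\]
Lemma \ref{bessel}, applied for each $\zeta$, gives
\[
\int_{I_a}\sup_{n\in\mathcal N_j(t)}\mu_j^{-1}(X_{n,j}^*)^2dt\le C\int|\widehat F(\eta)|^2\min(\eta^2/\rho^2,\rho^2/\eta^2)\,d\eta .
\]
The sum over $j$ is at most $C\|F\|^2$, so this term also goes into $U$.

The function $E_k/B_n$ belongs to the Hardy space of the right half-plane when $k>n$, and to that of the left half-plane when $k\le n$. By Cauchy's formula,
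\[
Y_n^+=\rho\sum_{k>n}c_k(E_k/B_n)(\rho),\qquad Y_n^-=\rho\sum_{k\le n}c_k(E_k/B_n)(-\rho).
\]
With $d_k$ as in the preceding proof, $|\lambda_k-\rho|/(\lambda_k+\rho)\le e^{-\rho d_k}$. Thus
\[
|Y_n^\pm|\le C\rho\sum_k|c_k|\sqrt{d_k}\,e^{-\rho|\tau_k(\rho)-\tau_n(\rho)|}.
\]
For $k\le a\rho/4$ we have $\tau_n(\rho)-\tau_k(\rho)\ge a/4$, and these terms contribute at most $C\rho e^{-a\rho/4}\|F\|\le C\|F\|$. For $k>a\rho/4$ we have $\lambda_k\ge c\rho$, so $d_k\asymp T_k-T_{k-1}\le C/\rho$. Hence, for some $c_0>0$,
\[
|Y_n^\pm|\le C\|F\|+C\,(\kappa_j*g)(T_n),\qquad\kappa_j(s)=\rho e^{-c_0\rho|s|}.
\]

By Lemma \ref{geom}, $T_n=t+\theta_j+u$ with $|u|\le Cw_j$. Write $g=g^\flat+g^\sharp$ with $g^\flat=\chi_0(w_jD)g$. Since $g^\flat=\chi_0(w_jD/2)g^\flat$ and $1/\rho\le w_j$, we have $|\kappa_j*g^\flat(T_n)|\le C\mathcal B_jg(t)$.

Let $\varphi_l$ be the part of $\kappa_j*g^\sharp$ with spectrum in $2^l\le|\eta|<2^{l+1}$, and let $\gamma_l$ be the norm of the corresponding part of $g$. Then $\varphi_l=0$ unless $2^lw_j\ge1/8$, and $\|\varphi_l\|\le C\min(1,4^{j-l})\gamma_l$. By the fundamental theorem of calculus,
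\[
\int\sup_{|u|\le Cw_j}|\varphi_l(t+u)|^2dt\le\|\varphi_l\|^2+Cw_j\|\varphi_l\|\|\varphi_l'\|\le C\mu_j2^{-|l-j|}\gamma_l^2 .
\]
So the function $\mu_j^{-1/2}\sup_{|u|\le Cw_j}|\kappa_j*g^\sharp(t+\theta_j+u)|$ has norm at most $C\sum_l2^{-|l-j|/2}\gamma_l$. The squares of these norms add up to at most $C\|g\|^2$. This last term goes into $U$ as well.
\end{proof}

Call an index $j\ge j_0$ \emph{low} if $\mu_j\le j^2$. The next lemma is the source of the iterated logarithm.

\begin{lem}\label{cover}
\begin{itemize}
\item[{\rm (I)}] Let $J\ge2$ and $k\in\R$. If $j\le j'\le J$, $j'$ is low, $j-k\ge4\log_2J$ and $j'-k\le\frac32(j-k)$, then $0\le\theta_{j'}-\theta_j\le2^{-k}$.
\item[{\rm (II)}] For $J\ge2$ and $v\in L^2(\R)$, $\ \big\|\max_{j\le J,\ j\ {\rm low}}\mathcal A_jv\big\|^2\le C\log J\,\|v\|^2$.
\end{itemize}
\end{lem}
\begin{proof}
By (\ref{symbol}), $N_\infty(u)\le J^22^{j'}/u$ for $u\le2^{j'}$. Therefore
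\[
\theta_{j'}-\theta_j\le J^22^{j'-2j}\le J^22^{-(j-k)/2}\,2^{-k}\le2^{-k},
\]
which is (I).

We claim that, for each $h=2^{-k}>0$, the set $\{\theta_j:\ j\le J,\ j\text{ low},\ w_j\le h\}$ is covered by $C\log J$ intervals of length $h$. Indeed, $w_j\le h$ forces $j\ge k$. At most $4\log_2J+1$ of these indices have $j-k<4\log_2J$. Group the others according to $(3/2)^l\le j-k<(3/2)^{l+1}$. There are at most $C\log J$ nonempty groups, and by (I) each needs one interval.

For $v\in L^1$ and $y>0$, let $O$ be the union of the open intervals on which the mean of $|v|$ exceeds $y$. Then $|O|\le C\|v\|_1/y$. If $\mathcal A_jv(t)>y$, then $t+\theta_j$ lies in a component of $O$ of length at least $w_j$. Applying the claim to each component, we see that the maximum in (II) exceeds $y$ on a set of measure at most $C|O|\log J$. Interpolation with the trivial $L^\infty$ bound gives (II).
\end{proof}

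\begin{thm}\label{main}
Let $\Lambda$ satisfy $(\ref{H})$, and let $F\in L^2(0,\infty)$.
\begin{itemize}
\item[{\rm (I)}] If $(\ref{D})$ holds, then $P_nF(t)\to F(t)$ for almost every $t>0$.
\item[{\rm (II)}] Whether or not $(\ref{D})$ holds, for $0<a<1$ and $\nu\ge16$,
\begin{equation}\label{max}
\int_a^{1/a}\max_{n\le\nu}|P_nF(t)|^2dt\le C_{\Lambda,a}\log\log\nu\,\|F\|^2 .
\end{equation}
Moreover $P_nF=o(\sqrt{\log\log n})$ a.e. If $\sum_{n\ge3}|c_n|^2\log\log n<\infty$, then $P_nF\to F$ a.e.
\end{itemize}
\end{thm}
\begin{proof}
The sum of $\mu_j^{-1}\|\mathcal B_jg\|^2$ over the indices that are not low is at most $C\|g\|^2$. So in Lemma \ref{reduce} these indices can be absorbed in $U$, and so can any fixed finite set of indices.

We prove (II) first. If $n\le\nu$ and $n\in\mathcal N_j(t)$, then $j\le\log_2(2\nu/a)$ by Lemma \ref{geom}. Since $\mu_j\ge1$, Lemma \ref{cover}(II) gives (\ref{max}). Suppose that $\sum|c_n|^2\log\log n<\infty$. Put $\nu_k=\lceil\exp\exp2^k\rceil$ and $G_k=(P_{\nu_{k+1}}-P_{\nu_k})F$, so that $\sum2^k\|G_k\|^2<\infty$. Then $\sum\|G_k\|<\infty$, whence $P_{\nu_k}F\to F$ a.e. By (\ref{max}),
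\[
\sum_k\max_{\nu_k<n\le\nu_{k+1}}|P_nF-P_{\nu_k}F|^2
\]
is integrable on each $I_a$. Hence $P_nF\to F$ a.e. For general $F$, apply this to the coefficients $c_n/\sqrt{\log\log(n+16)}$ and use Kronecker's lemma.

Now assume (\ref{D}). Each node in $[2^j,2^{j+1})$ contributes at least a fixed positive amount to $N_\infty(2^j)$. Hence $\mu_j\ge c\log j$. For large $l$ let $J=2^l$, and let $S_l$ be the set of low indices in $(J/2,J]$. Thus $\mu_j\ge cl$ on $S_l$. Put $g_l=\chi_0(2^{-J/4}D)g$, and let $v_l$ be the part of $g-g_l$ with spectrum in $[-2^J,2^J]$. Then
\[
\mathcal B_jg\le C\mathcal A_jg_l+C\mathcal A_jv_l\qquad(j\in S_l).
\]
The spectra of the $v_l$ have bounded overlap. By Lemma \ref{cover}(II),
\[
\sum_l\big\|\max_{j\in S_l}\mu_j^{-1/2}\mathcal A_jv_l\big\|^2\le C\sum_l\|v_l\|^2\le C\|g\|^2 .
\]
By Lemma \ref{cover}(I) with $k=J/4$, the points $\theta_j$, $j\in S_l$, lie in three intervals of length $2^{-J/4}$. If $|\theta_j-\theta|\le2^{-J/4}$, then $|g_l(x+\theta_j)|\le C\mathcal Mg(x+\theta)$ for all $x$, and so $\mathcal A_jg_l(t)\le C\mathcal{MM}g(t+\theta)$. Therefore, for $y>0$,
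\[
\sum_l\big|\{\max_{j\in S_l}\mu_j^{-1/2}\mathcal A_jg_l>y\}\big|\le3\sum_{l\ge1}\big|\{(\mathcal{MM}g)^2>cly^2\}\big|\le C\|g\|^2/y^2 .
\]
We have shown that $|\{t\in I_a:\ \sup_n|P_nF(t)|>y\}|\le C\|F\|^2/y^2$. Convergence is trivial for finite combinations of the $\beta_k$, and these are dense. This proves (I).
\end{proof}

\section{Divergence Below the Threshold}
The nodes in this section are half-integers, that is, elements of $\{\frac12,\frac32,\dots\}$.

\begin{thm}\label{div}
Let $m,W:[1,\infty)\to[1,\infty)$ be nondecreasing functions with $m(x)W(x)=o(\log\log x)$. There is a strictly increasing sequence $\Lambda$ of half-integers which satisfies $(\ref{H})$, has at least $m(x)$ terms in $[x,2x)$ for all large $x$, and has the following properties.
\begin{itemize}
\item[{\rm (I)}] Some $F\in L^2(0,\infty)$ with $\sum|c_n|^2W(n)<\infty$ has $\limsup_n|P_nF|=\infty$ a.e.
\item[{\rm (II)}] Some $\widetilde F\in L^2(0,\infty)$ has $\limsup_n|P_n\widetilde F|/\sqrt{W(n)}=\infty$ a.e.
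\end{itemize}
\end{thm}
\begin{proof}
Form a set $\Lambda_0$ by choosing $\lceil m(2^{j/2})\rceil$ half-integers in $[2^{j/2},2^{(j+1)/2})$ for each large $j$. For large $x$ it has between $m(x)$ and $Cm(2x)$ points in $[x,2x)$. We build $\Lambda\supset\Lambda_0$ in stages $r=1,2,\dots$.

Suppose that the nodes below $x_r$ have been chosen, with $x_1=0$. Let $L$ be a large integer, depending on $r$ and $x_r$, and put
\[
h=r/L,\qquad\rho_l=2^{4^l},\qquad R=\rho_{2L}^{16},\qquad m_*=m(2R).
\]
Since $\log\log R\le CL$, we have $m_*W(2R)=o(L)$. In $[x_r,R)$ take as nodes the points of $\Lambda_0$, together with all half-integers in the blocks
\[
[\rho_l^2,\ e^{h/2}\rho_l^2),\qquad L\le l<2L .
\]
Let $n_0$ be the number of nodes below $R$. Then take all half-integers in $[R,2R)$, and put $x_{r+1}=2R$. These last blocks ensure that $\sum1/\lambda_n=\infty$. Clearly $\lambda_n\ge n/2$.

Let $\rho=\rho_l$ with $L\le l\le2L$. All nodes in $(2\sqrt\rho,\rho^2)$ belong to $\Lambda_0$, and they contribute at most $Cm_*$ to $N_{n_0}(\rho)$. The other nodes contribute at most
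\[
\sum_{\lambda\le2\sqrt\rho}\frac{4\lambda}\rho+\sum_{\lambda\ge\rho^2}\frac{4\rho^3}{\lambda^3}\le C .
\]
In $\tau_{n_0}(\rho)$, the block with index $l'\ge l$ contributes $h+O(\rho_{l'}^{-2})$, and all remaining nodes together contribute $O(\rho^{-1/4})$. Thus
\begin{equation}\label{valley}
M:=M_{n_0}(\rho)\le Cm_*,\qquad\tau:=\tau_{n_0}(\rho)=(2L-l)h+o(h),\qquad w:=M/\rho=o(h),
\end{equation}
uniformly in $l$ as $L\to\infty$.

Let $\sigma_n$ be the bounded function on $(0,\infty)$ with Laplace transform $B_n(z)/z$. Its distributional derivative on $\R$ has Fourier transform $b_n$. Since $\sqrt{2/\lambda_k}\,E_k=(B_{k-1}-B_k)/z$,
\begin{equation}\label{telescope}
\sum_{n_0<k\le n}\sqrt{2/\lambda_k}\,\beta_k=\sigma_{n_0}-\sigma_n .
\end{equation}
We show that $\sigma_{n_0}$ oscillates near $\tau$. Put $u(t)=\rho^{-1}\int e^{it\eta}b_{n_0}(\eta)\chi(\eta/\rho)d\eta$. By Lemma \ref{vdc},
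\[
|u(t)|+|u'(t)|/\rho\le CM^{-1/2}(1+|t-\tau|/w)^{-2}.
\]
Let $0\le\kappa\le1$ be smooth, supported in $[\tau-h,\tau+h]$ and equal to $1$ on the middle half of this interval, with $|\kappa'|\le C/h$. Set $\psi=(\kappa u)'$ and $v=(1-\kappa)u$. By Parseval's formula, $|\int\sigma_{n_0}\overline{u'}|=\int\chi\ge7$, while
\[
\Big|\int\sigma_{n_0}\overline{v'}\Big|\le\|\widehat v\|_1\le C(\|v\|\|v'\|)^{1/2}\le C(w/h)^{3/2}.
\]
Hence, for large $L$,
\begin{equation}\label{test}
\int\psi=0,\qquad\|\psi\|_1\le C\sqrt{m_*},\qquad\|\psi\|^2\le C\rho_{2L},\qquad\Big|\int\sigma_{n_0}\overline\psi\Big|\ge2 .
\end{equation}

The nodes in $[R,2R)$ act approximately as a translation. For $0\le s\le4h$ let $n(s)$ be the largest $n$ with $T_n-T_{n_0}\le s$, and put $n_1=n(4h)$. For large $L$ we have $\lambda_{n_1+1}<2R$ and $n_1\le2R$. Moreover
\[
|b_{n(s)}(\eta)-e^{-is\eta}b_{n_0}(\eta)|\le\min\big(2,\ 2|\eta|/R+C|\eta|^3/R^2\big).
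\]
Put $\Delta(t,s)=\sigma_{n(s)}(t)-\sigma_{n_0}(t-s)$. Its Fourier transform in $t$ is the difference on the left divided by $i\eta$. Splitting at $|\eta|=\sqrt R$, we find $\|\Delta(\cdot,s)\|^2\le CR^{-1/2}$. So, outside a set of $t$ of measure at most $CR^{-1/4}$,
\[
\int_0^{4h}|\Delta(t,s)|^2ds\le R^{-1/4}=\rho_{2L}^{-4}.
\]
Take such a $t$ in $[4h,r]$. By (\ref{valley}) we can choose $l$ so that $[\tau-h,\tau+h]\subset[t-4h,t]$. For the corresponding $\psi$, (\ref{test}) gives
\[
\Big|\int_0^{4h}\big(\sigma_{n(s)}(t)-\sigma_{n_0}(t)\big)\overline{\psi(t-s)}\,ds\Big|\ge2-C\rho_{2L}^{-3/2}\ge1 .
\]
It follows, with $c>0$ independent of $r$, that
\begin{equation}\label{large}
\max_{n_0<n\le n_1}|\sigma_{n_0}(t)-\sigma_n(t)|\ge c/\sqrt{m_*}.
\end{equation}

Define $c_k=r\sqrt{2m_*/\lambda_k}$ for $n_0<k\le n_1$, and $c_k=0$ for the other indices of this stage. Then
\[
W(2R)\sum_{n_0<k\le n_1}|c_k|^2\le4r^3m_*W(2R)/L .
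\]
Choose $L$ so large that this quantity and $4h+CR^{-1/4}$ are both less than $2^{-r}$. After all stages, $F=\sum c_k\beta_k$ satisfies $\sum|c_k|^2W(k)<\infty$. By (\ref{telescope}) and (\ref{large}), at stage $r$ two partial sums differ by at least $cr$ at each $t\in(0,r)$ outside a set of measure $2^{-r}$. The Borel--Cantelli lemma gives (I). For (II), multiply the coefficients of each stage by $\sqrt{W(2R)}$.
\end{proof}

\begin{remark}

$(1)$ The case $W=1$ shows that (\ref{D}) is sharp. The case $m=1$ shows that the Weyl multiplier and the growth estimate in Theorem \ref{main}(II) are sharp. Here (\ref{D}) is sharp as a lower bound for the number of nodes; we do not claim that it is necessary for an individual sequence.

$(2)$ For $m=1$, the part of $F$ built at stage $r$ has Fourier transform bounded by $r\min(4h,2/|\eta|)$. Its norm in the Sobolev space $H^s(\R)$, $0\le s<1/2$, is at most $C_srh^{1/2-s}$. By enlarging $L$ at each stage we can make $F$ belong to all these spaces, and hence to $L^p$ for $2\le p<\infty$.

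$(3)$ The ordering and the upper density bound in (\ref{H}) are used in Lemmas \ref{geom} and \ref{reduce}. Our theorems do not cover the nodes chosen by the greedy rule of \cite{MQ}, which are in general complex and unordered.
\end{remark}

\section{Application to M\"untz--Legendre Series}
Let $k_1<k_2<\cdots$ be positive integers with $\sum1/k_n=\infty$. Orthonormalizing $x^{k_1},x^{k_2},\dots$ in $L^2(0,1)$ gives a complete M\"untz--Legendre system \cite{BEZ}. Let $S_n\varphi$ be the partial sums of the expansion of $\varphi\in L^2(0,1)$.

\begin{thm}
\begin{itemize}
\item[{\rm (I)}] For every such sequence and every $\varphi\in L^2(0,1)$, we have $S_n\varphi=o(\sqrt{\log\log n})$ a.e.
\item[{\rm (II)}] If for some $c>0$ and all large $y$ the interval $[y,2y)$ contains at least $c\log\log y$ of the $k_n$, then $S_n\varphi\to\varphi$ a.e.\ for every $\varphi\in L^2(0,1)$. This applies in particular to the sequence of primes.
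\item[{\rm (III)}] If $m(y)=o(\log\log y)$, there are such a sequence, with at least $m(y)$ terms in $[y,2y)$ for all large $y$, and a function $\varphi\in L^2(0,1)$ whose expansion diverges unboundedly a.e.
\end{itemize}
\end{thm}
\begin{proof}
The unitary map $\varphi\mapsto e^{-t/2}\varphi(e^{-t})$ carries $S_n$ to $P_n$, with $\lambda_n=k_n+1/2$. These nodes satisfy (\ref{H}), and the shift by $1/2$ changes the number of terms in an interval by at most one. So (I) and (II) follow from Theorem \ref{main}. The primes satisfy the hypotheses by the theorems of Euler and Chebyshev. For (III), apply Theorem \ref{div} with $W=1$ to a nondecreasing function that is $o(\log\log y)$ and eventually exceeds $|m(y)|+1$.
\end{proof}

\end{document}
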